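\documentclass[envcountsame]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\runin}[1]{\medskip\par\noindent\textbf{#1}~~}

\begin{document}
\title{The Price of Determinacy in\\ Distributed Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a distributed Markov chain (DMC), the local state of an agent fixes its next
synchronization, so the agent cannot wait for whichever neighbour calls first.
Jha, Mukund, Saha and Thiagarajan, who introduced the model, asked what is lost
by this restriction. Round robin polling gets around it, but can multiply the
number of events by the size of the network.

\hspace*{5mm} We show that every synchronous, event-driven, randomized protocol
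on a known connected network, with $n$ agents and maximum degree $\Delta$, is
simulated exactly by a DMC on the same network. The number of parallel steps
grows by a factor $\Delta\polylog n$. The number of events is at most
$\polylog n$ times the work of the protocol, which counts moves, messages and a
start-up term of at most $n$. If the protocol has $b$-bit states and messages,
an agent needs $\Delta^2(b+n^{\varepsilon})\polylog n$ bits, for any fixed
$\varepsilon>0$. On rings, grids and other networks of bounded doubling
dimension, the term $n^{\varepsilon}$ disappears.

\hspace*{5mm} Our simulation draws each random move of the protocol when it is
made, and meets its bounds in every run. For simulations of this kind, we prove
that some networks force a factor $\Omega(\Delta)$ in steps and some force a
factor $\Omega(\log n)$ in events.
\end{abstract}

\section{Introduction}

We study here how much it costs to make the communications of a distributed
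probabilistic system deterministic. The question comes from the distributed
Markov chains (DMCs) of Jha, Mukund, Saha and Thiagarajan~\cite{dmc}. In a DMC,
the local state of an agent names the one action in which it can take part next.
Enabled actions are therefore never in conflict. This yields a probability
measure on partially ordered runs that needs no scheduler, and it lets a model
checker sample whichever interleaving is convenient. The authors of~\cite{dmc}
rewrite two randomized algorithms in this form and close by asking what the
limitations of deterministic communication are.

The apparent limitation concerns idle agents. In an ordinary protocol an idle
agent costs nothing, and any neighbour can wake it. In a DMC it must commit to
one neighbour, and any other neighbour that calls it is blocked. The standard
remedy, used in~\cite{dmc} for shared variables, is a round robin schedule. This
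preserves parallelism, but it uses every edge in every round, even when a single
agent has work to do. Alternatively, one can pass a single thread of control
among the busy agents, which gives up parallelism. So determinacy seems to force
a choice between few events, the cost that matters for sampling interleaved
runs, and few steps of the global Markov chain.

We show that both costs can be kept small at once. Consider any synchronous,
event-driven, randomized protocol with $b$-bit states and messages, on a
connected network with $n$ agents and maximum degree $\Delta$. For
$1\le k\le\log n$ we construct a DMC on the same network that reproduces its
executions with exactly their probabilities. The number of events is at most
$(\log n)^{O(k)}$ times the work of the protocol, including a start-up term of
at most $n$. The number of steps grows by a factor $\Delta(\log n)^{O(k)}$, and
local states have $\Delta^2(b+n^{1/k})\polylog n$ bits. As usual for DMCs, the
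network is known when the transition functions are written down.

The construction has two parts. First, suppose that unexpected messages travel
only along a spanning tree. We let idle subtrees wait for their parents, and we
poll each remaining tree edge at intervals comparable to its distance from the
nearest busy agent. Second, we reduce an arbitrary protocol to this case. A
message over a non-tree edge is announced in advance by a request that takes
another route. Those routes may use non-tree edges too, which are announced
earlier still, at a larger distance scale. Where too many requests would meet,
we spread them over a small set of edges, and we remove that set by repeating
the reduction.

In sum, on networks of bounded degree, and with $n^{\varepsilon}$ bits of extra
memory per agent, determinacy costs a polylogarithmic factor in both measures.
We also show that, for simulations in our sense, a logarithmic factor in events
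and the factor $\Delta$ in steps cannot be avoided in general. One consequence
is an efficient translation into DMCs of bounded-degree probabilistic
asynchronous systems with pairwise synchronizations, whose conflicts are
resolved by local random choices.

\runin{Related work}
Blocking on one channel at a time is the discipline of Kahn
networks~\cite{kahn}. What can be expressed without a merge primitive or an
arbiter has been studied in~\cite{panangaden,lamport}. Those results concern
expressiveness. Our protocols resolve their races by logical rounds and coin
tosses, so a determinate simulation always exists, and the issue is its cost.

The closest quantitative results are on synchronizers, which run synchronous
protocols on asynchronous networks. Awerbuch's
synchronizers~\cite{awerbuch} involve every agent in every round, as round robin
does. Polylogarithmic overheads are due to Awerbuch and Peleg~\cite{ap} and,
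with a deterministic distributed construction, to Ghaffari and
Trygub~\cite{gt23}. In~\cite{gt23}, ``deterministic'' means that no coins are
used. Its agents react to messages on all their edges, which is the ability a
DMC lacks. On the other hand, that result does not need the network to be known.
We take from~\cite{ap} the idea of looking ahead at many scales. In low-energy
algorithms~\cite{cdhp,gt24}, a node sleeps for a time that depends on its
distance from a wavefront. We use this idea, and the depth-periodic schedules
of~\cite{gt24}, in Section~\ref{sec:tree}. In that model every node wakes
periodically, and a call to a sleeping node does not block the caller. We know
of no earlier general simulation by deterministic synchronizations with
subpolynomial overhead in both events and steps.

Our spanning tree comes from work on universal Steiner
trees~\cite{splitjoin,onetree}, and the lower bound on events uses a girth
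argument like the one for such trees in~\cite{bck}. Our detours combine the
greedy spanner~\cite{spanner} with the method of Parter and Yogev~\cite{py} for
low-congestion cycle covers.

\section{The model}
\label{sec:model}

Throughout, $G=(V,E)$ is a connected graph with $n\ge4$ vertices, called
\emph{agents}, and maximum degree $\Delta$. For $F\subseteq E$, the terms
$F$-distance and $F$-ball refer to the graph $(V,F)$. Unqualified distances and
balls refer to $G$. Logarithms are to base $2$.

\subsubsection*{Distributed Markov chains}

We recall the definitions of~\cite{dmc}, which build on~\cite{jps}. In a
\emph{probabilistic asynchronous system}, each agent has a finite set of local
states and an initial state. Each action $a$ has a nonempty set of participants
and a set $en_a$ of tuples of their local states at which it is enabled. For
each such tuple it has a probability distribution over new tuples. The system is
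\emph{on $G$} if every action is internal to one agent or is shared by the two
endpoints of an edge. It is a \emph{DMC} if each local state occurs in $en_a$
for at most one action $a$. An agent in that state \emph{waits for} $a$.
(In~\cite{dmc} there is exactly one such action. We allow none, so that an agent
can halt.)

An \emph{event} is an action together with an enabling tuple and an outcome of
positive probability. Executable event sequences that have the same projection
on every agent form a \emph{trace}. A \emph{run} is a trace from the initial
state that is maximal in the prefix order $\sqsubseteq$. We use two facts.

\begin{enumerate}[(D1)]
\item If a run has a finite prefix $x$ after which $a$ is enabled, then it has a
prefix $xf$ for some event $f$ of $a$. This holds because the participants of
$a$ can do nothing else, and the run is maximal.
\item Under the measure of~\cite[Section 5]{dmc}, the probability that a run has
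the finite prefix $x$ is the product of the probabilities of the events of $x$.
\end{enumerate}

The \emph{size} of a finite trace is its number of events. Its \emph{height} is
the length of its longest causal chain. The global Markov chain of a DMC fires
all enabled actions in each step, so the height is the number of steps that this
chain needs to complete the trace.

\subsubsection*{Protocols}

The systems to be simulated have no restriction on who may call whom along the
edges of $G$.

\begin{definition}
A \emph{protocol} $\Pi$ on $G$ gives each agent a finite set of states, some of
them \emph{active}, and an initial state. An \emph{execution} proceeds in rounds
$t=0,1,\ldots$, each with two phases.
\begin{itemize}
\item Every active agent makes a \emph{move}. From a finite distribution
determined by its state, it draws a new state and at most one message for each
incident edge.
\item Every agent that moved or received a message \emph{updates} its state, as
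a function of that state and the messages received. The other agents are
unchanged.
\end{itemize}
\end{definition}

Let $A_t$ be the set of agents active at the start of round $t$, and let $M_t$
be the number of messages sent in that round. The \emph{work} of the first $t$
rounds is
\[
W(t)=\min\{n,\,t|A_0|\}+\sum_{u<t}\bigl(|A_u|+M_u\bigr).
\]
The first term pays for starting up. It is at most the second term if all agents
start active, and also if one agent starts active and $A_{t-1}\neq\emptyset$.

\subsubsection*{Simulations}

In a DMC that simulates $\Pi$, some internal actions are designated as moves.
Such an action of agent $v$ is tagged with an active $\Pi$-state of $v$.
Wherever it is enabled, its outcomes correspond one-to-one to the outcomes of
the move from that state, with the same probabilities.

\begin{definition}
\label{def:sim}
A DMC $\cD$ on $G$ \emph{simulates} $\Pi$ with \emph{event overhead} $w$ and
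\emph{step overhead} $s$ if the following hold.
\begin{enumerate}[(i)]
\item For every run $\xi$ of $\cD$ there is an execution of $\Pi$ in which each
agent makes the same sequence of moves as in $\xi$, from the same states and
with the same outcomes.
\item If $\xi$ is a random run, this execution has the law of a random execution
of $\Pi$.
\item Every run $\xi$ is the limit of prefixes
$x_1\sqsubseteq x_2\sqsubseteq\cdots$, where $x_t$ contains the moves of the
first $t$ rounds, has size at most $w\,W(t)$ and has height at most $st$.
\end{enumerate}
\end{definition}

Thus a simulator cannot sample the future of the protocol in advance, and the
outcomes of moves could equally be supplied by an environment.

We say that $G$ is \emph{$c$-doubling} if every ball of radius $r>0$ is covered
by $c$ balls of radius $r/2$. Rings and grids of fixed dimension are
$c$-doubling for a constant $c$. Sections~\ref{sec:tree}--\ref{sec:reduction}
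prove our main result.

\begin{theorem}
\label{thm:main}
Let $\Pi$ be a protocol on $G$ whose states and messages have at most $b\ge1$
bits.
\begin{enumerate}[(i)]
\item For every integer $1\le k\le\log n$, some DMC on $G$ simulates $\Pi$ with
event overhead $(\log n)^{O(k)}$, step overhead $\Delta(\log n)^{O(k)}$ and
local states of $\Delta^2(b+n^{1/k})(\log n)^{O(1)}$ bits. The implied constants
are absolute.
\item If $G$ is $c$-doubling for a constant $c$, some DMC on $G$ simulates $\Pi$
with both overheads $\polylog n$ and local states of $b\polylog n$ bits.
\end{enumerate}
\end{theorem}

In (i), the choice $k=\lceil\sqrt{\log n/\log\log n}\,\rceil$ makes both
$(\log n)^{O(k)}$ and $n^{1/k}$ at most $2^{O(\sqrt{\log n\log\log n})}$.

The proof gradually shrinks the set of edges on which a message can come as a
surprise.

\begin{definition}
For $F\subseteq E$, a protocol is \emph{$F$-driven} if, in every round of every
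execution, each edge outside $F$ carries a message either in both directions or
in neither.
\end{definition}

Every protocol is $E$-driven. In an $F$-driven protocol, an inactive agent can
receive a message only over $F$. Hence
\begin{equation}
\label{eq:speed}
\text{for $u\le t$, each agent of $A_t$ is within $F$-distance $t-u$ of $A_u$.}
\end{equation}

\section{Protocols driven by a tree}
\label{sec:tree}

\begin{lemma}
\label{lem:tree}
Let $T$ be a spanning tree of $G$, and let $\Pi$ be a $T$-driven protocol with
$b$-bit states and $m$-bit messages. Some DMC on $G$ simulates $\Pi$ with event
overhead $O(\log^2n)$, step overhead $O(\Delta\log n)$ and local states of
$b+O(\Delta(m+\log n))$ bits.
\end{lemma}

The proof occupies this section. Choose a root for $T$. The \emph{depth} of a
tree edge is the depth of its lower endpoint.

\subsubsection*{The polled subtree}

We first extend $\Pi$ so that it maintains a subtree $R_t$ of $T$ containing the
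root. Initially, $R_0$ consists of the root, the agents of $A_0$ and their
ancestors. An agent outside $R_t$ joins when it receives a message from its
parent. A non-root leaf of $R_t$ that is not in $A_t$ is kept active in round
$t$ and sends a notice to its parent. It then leaves the subtree, unless the
parent sent it a message in the same round. Both endpoints of an edge see these
messages, so both know whether the edge is in $R_t$.

Let $B_t$ be the active set of the extended protocol. It consists of $A_t$ and
the non-root leaves of $R_t$. By induction $B_t\subseteq R_t$. The extended
protocol is $T$-driven, so \eqref{eq:speed} holds for the sets $B_t$ with $F=T$.

Each extra activation either coincides with a message from the parent or removes
an agent. Each removal undoes a join, which was caused by a message, or is the
first removal of an agent of $R_0$. There are at most $n$ first removals. Those
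in a single round form an antichain of $R_0$, so there are at most $|A_0|$ per
round. Therefore
\begin{equation}
\label{eq:B}
\sum_{u<t}|B_u|=O(W(t)).
\end{equation}

For an edge $e$ of $R_t$, let $d_t(e)$ be the least $T$-distance from an
endpoint of $e$ to $B_t$. Cut $R_t$ at the root, at the agents of $B_t$ and at
the agents with several children. This gives at most $2|B_t|$ paths. An edge
with $d_t(e)<q$ is among the first $q$ or the last $q$ edges of its path. So,
for every integer $q\ge1$,
\begin{equation}
\label{eq:near}
\text{at most $4q|B_t|$ edges $e$ of $R_t$ have $d_t(e)<q$.}
\end{equation}

\subsubsection*{The schedule}

Let $N$ be the least power of two with $N\ge n$, and put $\nu(t)=\gcd(t,N)$. The
edges of the subtree are \emph{visited} in certain rounds. Those of $R_0$ are
visited in round $0$, and an edge that joins in round $t$ is visited in round
$t+1$. A visit to $e$ in round $t$ has a \emph{period} $p$. This is the largest
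power of two such that
\[
2p\le\min\{d_t(e),\,2\nu(t)\},
\]
and it is $1$ if there is none. Unless $e$ leaves the subtree, its next visit is
in round $t+p$. Note that $p$ divides $t$. We claim that
\begin{equation}
\label{eq:visit}
\text{every edge $e$ of $R_t$ with $d_t(e)<2\nu(t)$ is visited in round $t$.}
\end{equation}
Indeed, suppose that $e$ is not visited in round $t$. Let its last visit be in
round $u$, with period $p$. Then $u<t<u+p$, so $p\ge2$ and $d_u(e)\ge2p$. Since
$p$ divides $u$, we have $\nu(t)\le p/2$. By \eqref{eq:speed},
$d_t(e)\ge d_u(e)-(t-u)>p\ge2\nu(t)$.

In particular, every edge of $R_t$ that carries a message or leaves the subtree
in round $t$ is visited in that round.

The endpoints of a visited edge compute its period as follows. Let $t\ge1$ and
$q=2\nu(t)$. Round $t$ is divided into \emph{ticks} $0,\ldots,4q$. Each endpoint
of a visited edge holds an estimate, which is initially $0$ if it is in $B_t$
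and $q$ otherwise. For $0\le i<2q$, the visited edges of depth congruent to $-i$
modulo $q$ synchronize in tick $i$, and those of depth congruent to $i$
synchronize in tick $2q+i$. In a synchronization, each endpoint lowers its
estimate to the other's estimate plus one, if that is smaller.

An estimate never falls below the minimum of $q$ and the true $T$-distance to
$B_t$. Suppose $d_t(e)<q$, and consider a shortest $T$-path from $B_t$ to $e$.
Its edges lie in $R_t$ and are all visited, by \eqref{eq:visit}. The path first
ascends and then descends, and it has fewer than $q$ edges. Its ascending edges
synchronize in order during the first $2q$ ticks, and its descending edges do so
during the next $2q$. Hence, for every visited edge $e$, the smaller of the two
estimates ends up equal to $\min\{d_t(e),q\}$.

In the last tick, the agents of $B_t$ make their moves. Then three kinds of
edges synchronize.
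\begin{enumerate}[(a)]
\item Visited edges exchange their messages, if any, and fix their period.
\item Edges outside $T$ that carry messages exchange them.
\item Edges leading from $R_t$ to a child outside it deliver the parent's
message, if there is one, together with the round number modulo $N$.
\end{enumerate}
Finally the agents perform their updates. Round $0$ consists of the last tick
only. Its periods are written into the initial states, and its visited edges
with $d_0(e)>0$ do not synchronize.

\subsubsection*{The DMC}

Properly colour the edges of $G$ with $2\Delta-1$ colours. Divide each tick into
\emph{slots}: one for moves, one for each colour and one for updates. Each edge
synchronizes in the slot of its colour, so an agent has at most one task per
slot. The DMC has an action for each edge, enabled when both endpoints wait for
it, and internal actions for moves and updates. Only the moves are random.

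An agent in the subtree waits for the action of the next slot in which it has a
task. It can determine that slot. Visits were agreed at the previous
synchronization on the edge, or are in the initial state. The edges of kinds (b)
and (c) are given by the agent's own move. For kind (b), both endpoints reach
the same conclusion because $\Pi$ is $T$-driven. An agent outside the subtree
waits for its parent edge, and its next task, if any, is indeed a
synchronization of kind (c). The root halts when it is inactive and alone in the
subtree.

An agent stores its $\Pi$-state, its incoming and outgoing messages, the round
number modulo $N$, the tick, the slot, its estimate and the time to the next
visit of each incident edge. This is within the stated bound.

For each execution of $\Pi$, performing the tasks in slot order is thus a legal
event sequence of the DMC. Its trace is maximal, because an agent with finitely
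many events ends up halted or waiting for its parent edge, and no two agents
have the same parent edge. Conversely, (D1) and induction on slots show that
every run extends such a trace, and so equals it. This gives condition (i) of
Definition~\ref{def:sim}. Let $x_t$ consist of the events of the first $t$
rounds. By (D2), its probability is the product of the probabilities of its
moves, which gives condition (ii).

\subsubsection*{The cost}

The first $t$ rounds have $1+\sum_{1\le u<t}(8\nu(u)+1)=O(t\log n)$ ticks. So
$x_t$ has height $O(\Delta t\log n)$. Each move, message or visit accounts for
$O(1)$ events, and round $0$ has $O(|A_0|+M_0)$ events by \eqref{eq:near}. It
remains to count the visits in rounds $1\le u<t$.

Call a visit to $e$ in round $u$ with period $p$ \emph{tight} if $d_u(e)<4p$. By
\eqref{eq:near}, round $u$ has at most $16|B_u|$ tight visits of period $1$.

Consider a tight visit with $p\ge2$. Then $d_u(e)\ge2p$, so $R_u$ extends at
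least $2p$ levels below $e$. The parent of an agent of $R_{i+1}$ always lies in
$R_i$. Hence $e$ belongs to $R_{u'}$ for all $u'$ with $u-p<u'\le u$. Moreover
$d_{u'}(e)<5p$, by \eqref{eq:speed}. So the number of tight visits of period $p$
in round $u$ is at most $20p|B_{u'}|$ for each such $u'$. Averaging, it is at
most
\[
20\sum_{u-p<u'\le u}|B_{u'}|.
\]
For fixed $p$ these windows are disjoint, since $p$ divides $u$. Summing over
$u$ and $p$ and using \eqref{eq:B}, there are $O(W(t)\log n)$ tight visits.

A visit that is not tight has $p=\nu(u)<N$, so $\nu$ is at least twice as large
at the next visit. An edge therefore has at most $\log N$ such visits in a row.
Each maximal sequence of them follows a tight visit, a join, or the visit of
round $0$. There are at most $W(t)$ joins. An edge whose first visit after round
$0$ comes before round $t$ has $d_0(e)<4t$, and by \eqref{eq:near} there are at
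most $\min\{n,16t|A_0|\}$ such edges. In all there are $O(W(t)\log^2n)$ visits.
This proves Lemma~\ref{lem:tree}.\qed

\section{The spanning tree}
\label{sec:hierarchy}

A spanning tree cannot in general keep all neighbours close, as a ring shows. We
need only that each ball of $G$ meets few subtrees of comparable diameter. Our
starting point is the following theorem.

\begin{theorem}[Busch et al.~{\cite[Theorem 6.1]{onetree}}]
\label{thm:busch}
Every connected graph on $n$ vertices has a sequence of vertex partitions, each
coarsening the previous one, that starts with the singletons at index $0$ and
ends with a single part, with the following properties. For some
$\alpha,\beta=O(\log n)$ and $\kappa=O(\log^2n)$, each part of the $i$th
partition induces a connected subgraph of diameter at most $\kappa^i$, and each
ball of radius $\kappa^i/\alpha$ meets at most $\beta$ parts of that partition.
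\end{theorem}

For a connected graph $H$ on $V$ and $r\ge1$, let $\cC_H(r)$ be the first of
these partitions with $\kappa^i\ge\alpha r$, or $\{V\}$ if there is none. Fix an
integer $\lambda=O(\log^3n)$ that bounds $\alpha\kappa$, $\beta$ and $\log n+2$
for all $H$. The partition $\cC_H(r)$ coarsens as $r$ grows, its parts induce
subgraphs of $H$ of diameter at most $\lambda r$, and each $H$-ball of radius
$r$ meets at most $\lambda$ parts. From now on we put
\[
\tau=\lambda^2,\qquad \gamma=72\lambda^5,\qquad r_j=\gamma^j,
\]
and we let $J$ be the least integer with $r_J\ge n$.

\begin{lemma}
\label{lem:hierarchy}
There are a spanning tree $T$ of $G$ and successively coarser partitions
$\cP_0,\cP_1,\ldots$ of $V$, where $\cP_0$ consists of singletons and
$\cP_j=\{V\}$ for $j\ge J$, such that:
\begin{enumerate}[(i)]
\item each part of $\cP_j$ is a subtree of $T$ of diameter at most $r_{j+1}$;
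\item for $j\ge1$, each ball of $G$ of radius $4r_j$ meets at most $\tau$ parts
of $\cP_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The tree is obtained by the split-and-join method of~\cite{splitjoin}. We
include the argument for completeness. Put $\rho=2\lambda$ and
$\cC_i=\cC_G(\rho^i)$. Given $C\in\cC_i$ and a nonempty set $S\subseteq C$, we
build a spanning forest of $G[C]$ with root set $S$ and depth at most
$D_i=4\lambda^3\rho^i$. For $i=0$, a breadth-first forest will do.

For $i\ge1$, contract the parts of $\cC_{i-1}$ inside $C$, and take a
breadth-first forest rooted at the parts that meet $S$. Realize each of its
edges by an edge of $G$. A shortest path of $G[C]$ is covered by $\lambda\rho$
balls of radius $\rho^{i-1}$. So each path to a root in this forest has at most
$\lambda^2\rho$ parts.

In a root part $C'$, recurse with the set $S\cap C'$. In any other part $C'$,
let $y$ be the endpoint of the edge to its parent. Choose a child with the most
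descendants, and take a shortest path of $G[C']$ from $y$ to the endpoint of the
edge to that child. Call this path the \emph{highway} of $C'$. If there is no
child, the highway is $y$ alone. Add the highway to the forest, and recurse in
$C'$ with the set of its vertices.

Follow the resulting path from a vertex to $S$. It uses a recursively built
forest only in its first part, in its last part, and after leaving a child that
was not chosen. The last case at least doubles the number of descendants, so it
occurs at most $\log n$ times. The length of the path is therefore at most
\[
\lambda^2\rho\,(\lambda\rho^{i-1}+1)+\lambda D_{i-1}\le D_i.
\]

Let $T$ be the tree obtained from $C=V$ and a single root, which we regard as a
highway. In each recursive call, $S$ lies on one highway. That highway is
contained in $T$ and is a shortest path of $G[C^+]$ for some $C^+\supseteq C$.
Hence any two vertices of $S$ are within $T$-distance $\lambda\rho^i$, and any
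two vertices of $C$ are within $T$-distance
$2D_i+\lambda\rho^i\le9\lambda^3\rho^i$.

For $r\ge1$, take the least $i$ with $\rho^i\ge r$. We see that each ball of $G$
of radius $r$ is covered by $\lambda$ many $T$-balls of radius $18\lambda^4r$.
Now let $\cP_j=\cC_T(72\lambda^4r_j)$ for $1\le j<J$. Both properties follow.
\qed
\end{proof}

We fix this rooted tree $T$. The parts of $\cP_j$ are called
\emph{$j$-clusters}. The \emph{top} of a cluster is its agent nearest the root.

\section{Links, detours and routes}
\label{sec:routes}

Let $X\subseteq E\setminus T$ be a set of edges, called \emph{gates}, and put
$F=T\cup X$. Let $K\ge1$ be an integer. We shall turn an $F$-driven protocol
into a $(T\cup X')$-driven one, where $X'$ is much smaller than $X$ when $K$ is
large. This section chooses $X'$ and the paths that announcements will follow.

For each $j$ and each pair of distinct $j$-clusters joined by a gate, choose one
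gate between them. It is called a \emph{$j$-link}, and it \emph{represents} all
gates between that pair. Links of different levels are regarded as different
objects. Every gate is a $0$-link, and there are no $j$-links for $j\ge J$.

Fix one endpoint of each link as its \emph{base}. A $j$-link is \emph{light} if
at most $K$ $j$-links have their base within distance $r_{j+3}$ of its base.
Otherwise it is \emph{heavy}. Heavy links are crowded together, so a few of them
can stand in for the rest.

\begin{lemma}
\label{lem:detour}
There is a set $X'\subseteq X$ with $|X'|\le\gamma^2|X|/K$, empty if no link is
heavy, such that:
\begin{enumerate}[(i)]
\item the endpoints of each heavy $j$-link are joined by a walk in $T\cup X'$ of
length at most $r_{j+5}$, called its \emph{detour};
\item for each $j$, every agent lies on the detours of at most $2\Delta K^2$
heavy $j$-links.
\end{enumerate}
\end{lemma}

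\begin{proof}
Fix $j<J$. Choose a maximal family of heavy $j$-links whose bases are pairwise
more than $2r_{j+3}$ apart. The balls of radius $r_{j+3}$ around these bases are
disjoint, and each contains the bases of more than $K$ $j$-links. So the family
has at most $|X|/K$ members. Every endpoint of a heavy $j$-link is within
distance $2r_{j+3}+1$ of one of these bases. By Lemma~\ref{lem:hierarchy}, all
such endpoints lie in at most $\tau|X|/K$ clusters of level $j+3$.

Give each agent a weight equal to its number of incident heavy $j$-links. In
each of these clusters, repeatedly cut off a lowest subtree of weight at least
$K$. Call the pieces and the remainders \emph{groups}. There are at most
$(\tau+2)|X|/K$ groups. Each is a subtree of diameter at most $r_{j+4}$ and of
weight at most $\Delta(K-1)+\Delta=\Delta K$.

View the heavy $j$-links as edges between groups, and let
$h=2\lceil\log n\rceil$. Process them one at a time, maintaining a set of
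\emph{available} links that is initially empty.
\begin{itemize}
\item If the groups of the current link are joined by a path of at most $h$
available links, possibly the empty path, use this path as its detour. Complete
it with $T$-paths inside the groups. A link that has been used $K$ times in this
way ceases to be available.
\item Otherwise, put the link into $X'$, make it available and let it be its own
detour.
\end{itemize}

At most $h|X|/K$ links cease to be available. The available links never contain
a cycle of length at most $h+1$. So they contain no subgraph of minimum degree
$3$, since a ball of radius $h/2$ in such a subgraph would have more than $n$
vertices. Their number is therefore at most twice the number of groups. Level
$j$ thus contributes at most $(2\tau+4+h)|X|/K\le\gamma|X|/K$ edges to $X'$, and
there are $J\le\gamma$ levels.

A detour has length at most $(h+1)(r_{j+4}+1)\le r_{j+5}$. If it meets a group,
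then it is the detour of a link incident with that group, or it uses such a
link. Hence at most $\Delta K(K+1)$ detours of this level meet any group.
\qed
\end{proof}

Announcements travel from \emph{origins} to \emph{targets}. Each origin $o$ has
a level and a \emph{zone} $Z(o)\subseteq V$. A link of any level is \emph{near}
$o$ if it represents a gate with both endpoints in $Z(o)$.
\begin{itemize}
\item An origin of level $0$ is an agent together with a gate incident with it.
Its zone consists of the endpoints of this gate. Its only target is the other
endpoint.
\item For $1\le j<J$, an origin of level $j$ is the top of a $(j-1)$-cluster.
Its zone is the $F$-ball of radius $4r_j$ around it. Its targets are both
endpoints of every light $j$-link near it.
\end{itemize}
A target is always understood to come with the $j$-link that it belongs to. By
Lemma~\ref{lem:hierarchy}(ii), an origin has at most $\tau^2$ targets.

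\begin{lemma}
\label{lem:routes}
One can choose a walk, called a \emph{route}, from each origin $o$ of level $j$
to each of its targets, so that:
\begin{enumerate}[(i)]
\item the route has length at most $r_{j+7}/4$;
\item each of its edges is in $T\cup X'$ or is a light $(j+1)$-link near $o$;
\item the routes of level $j$ through any one agent lead to $O(\Delta K^3)$
distinct targets.
\end{enumerate}
\end{lemma}

\begin{proof}
If $j=0$ and the gate of $o$ is a heavy $0$-link, take its detour. In all other
cases the target belongs to a light $j$-link, and we proceed as follows.

The zone $Z(o)$ is connected in $F$ and meets at most $\tau$ clusters of level
$j+1$. One of these contains $o$. One contains the target, because the target
shares a $j$-cluster with an agent of $Z(o)$. Join these two clusters by a
sequence of distinct $(j+1)$-clusters in which consecutive ones are joined by an
$F$-edge inside $Z(o)$. Whenever this edge is a gate, replace it by the
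$(j+1)$-link that represents it. Connect these edges by $T$-paths inside the
clusters. This gives a \emph{draft} from $o$ to the target, of length at most
$\tau(r_{j+2}+1)\le r_{j+3}/36$.

The route is obtained from the draft by replacing each heavy $(j+1)$-link by its
detour. This gives (ii). The length is at most $r_{j+3}/36+\tau r_{j+6}$, which
gives (i).

For (iii), consider the $j$-links to which some draft through an agent $v$
leads. Their bases are within distance $r_{j+3}/2$ of $v$, and hence within
$r_{j+3}$ of each other. These links are light, so there are at most $K$ of
them. In particular, each heavy $(j+1)$-link occurs in drafts for at most $K$
$j$-links. By Lemma~\ref{lem:detour}(ii), the routes of level $j$ through $v$
lead to at most $K+2\Delta K^3+2\Delta K^2$ links, where the last term covers
heavy $0$-links. Each link gives two targets.
\qed
\end{proof}

\section{Removing the gates}
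\label{sec:reduction}

We keep the notation of Section~\ref{sec:routes}.

\begin{lemma}
\label{lem:reduce}
Let $\Pi$ be a $(T\cup X)$-driven protocol with $b$-bit states and $m$-bit
messages. There is a $(T\cup X')$-driven protocol $\Pi'$ with the following
properties.
\begin{enumerate}[(i)]
\item $\Pi'$ carries out each round of $\Pi$ in a \emph{frame} of $\gamma^7$
rounds. Its only random choices are the moves of $\Pi$, made by the same agents.
\item Its work satisfies $W'(\gamma^7t)\le\gamma^{O(1)}W(t)$ in every execution.
\item Its messages have $m+Q$ bits and its states have $b+O(\Delta m)+Q$ bits,
where $Q=O(\Delta K^3\log^2n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{$j$-epoch} consists of $r_j$ consecutive frames, starting at a multiple
of $r_j$. It lasts $r_{j+7}$ rounds. Active agents keep the round number modulo
$r_{J+7}$ and attach it to all messages. The protocol $\Pi'$ follows four rules
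simultaneously. Items sent over the same edge in the same round are bundled.

\begin{enumerate}[1.]
\item \emph{Moves.} In the first round of frame $t$, the agents of $A_t$ make
their $\Pi$-moves. They hold back their messages and stay active for the frame.
For each message destined for a gate, the sender sends a \emph{request} of level
$0$ along the route to the other endpoint. That endpoint stays active for the
rest of the frame. In the last round, the held messages are sent. An agent that
received a request for a gate sends a blank over it if it has no message of its
own. The updates of $\Pi$ are then performed, ignoring blanks.

\item \emph{Reports.} Let $1\le j<J$, and suppose that a $j$-epoch starts with
frame $t\ge r_j$. The tops of the $(j-1)$-clusters that meet $A_t$ are informed
of this in stages $i=1,\ldots,j-1$. Stage $i$ lasts $r_{i+1}$ rounds. In it, the
top of each $(i-1)$-cluster meeting $A_t$ sends a report up $T$ to the top of
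its $i$-cluster, which stays active until the stage ends.

\item \emph{Requests.} After the last stage, each informed top acts as an origin
of level $j$. It sends a request along the route to each of its targets. A
target that receives a request stays active and keeps its link \emph{open}
throughout the next $j$-epoch. This means that it sends a message over the link
in every round, a blank if need be.

\item \emph{Start-up.} For $1\le j<J$, consider the origins of level $j$ whose
$(j-1)$-clusters meet $A_0$. The light $j$-links near them are open during the
first two $j$-epochs. This is written into the initial states.
\end{enumerate}

Reports and requests advance by one edge per round, and an agent holding one is
active in order to forward it. When requests for the same target meet at an
agent, only one with the shortest remaining route is kept. The stages take at
most $2r_j$ rounds in all. So, by Lemma~\ref{lem:routes}(i), every requested
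target of level $j$ is reached before the last round of the $j$-epoch. Requests
of positive level go to both endpoints of a link. Hence these endpoints always
agree on whether the link is open.

\smallskip\noindent\emph{$\Pi'$ is $(T\cup X')$-driven.}
Reports stay in $T$. Open links carry messages in both directions. The messages
of $\Pi$ on gates are matched by messages or blanks, and those outside $F$ are
matched by hypothesis. It remains to show that a request leaves $T\cup X'$ only
over open links.

Consider a request from an origin $o$ of level $j$, sent in the $j$-epoch that
starts with frame $t$. We may assume $j+1<J$, since otherwise there are no
$(j+1)$-links. Some $v\in A_t$ is within $T$-distance $r_j$ of $o$. So $Z(o)$
lies within $F$-distance $5r_j\le r_{j+1}$ of $v$.

This $j$-epoch lies inside a single $(j+1)$-epoch. Let $u$ be the first frame of
the preceding $(j+1)$-epoch, or $0$ if there is none. By \eqref{eq:speed}, $v$
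is within $F$-distance $2r_{j+1}$ of some $v'\in A_u$. The top $o'$ of the
$j$-cluster of $v'$ is within $T$-distance $r_{j+1}$ of $v'$. Regarding $o'$ as
an origin of level $j+1$, we get
\[
Z(o)\subseteq Z(o').
\]
Every light $(j+1)$-link near $o$ is therefore near $o'$. By rule 3 or rule 4,
it is open throughout the current $(j+1)$-epoch. By
Lemma~\ref{lem:routes}(ii), this is what we needed.

\smallskip\noindent\emph{Work.}
Rule 1 costs $O(\gamma^7(|A_u|+M_u))$ in frame $u$. Let $c_i(u)$ be the number
of $i$-clusters that meet $A_u$. Consider a $j$-epoch starting with frame
$u\ge r_j$. Stage $i$ costs $O(r_{i+1}c_{i-1}(u))$. The requests, and the links
that they open, cost $O(\tau^2r_{j+7}c_{j-1}(u))$. The total for this epoch is
at most
\[
\gamma^{O(1)}\sum_{i<j}r_i\,c_i(u).
\]

For $i\ge1$ and $u-r_i<u'\le u$, the set $A_u$ is covered by the balls of radius
$r_i$ around the agents of $A_{u'}$. By Lemma~\ref{lem:hierarchy}(ii),
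$c_i(u)\le\tau|A_{u'}|$. Summing over $u'$ gives, for $i<j$,
\[
r_i\,c_i(u)\le\tau\sum_{u-r_j<u'\le u}|A_{u'}|.
\]
This also holds for $i=0$, since $c_0(u)=|A_u|$. For fixed $j$, these windows
are disjoint. As $J\le\gamma$, rules 2 and 3 cost $\gamma^{O(1)}W(t)$ over all
epochs that start before frame $t$.

Rule 4 opens at most $\tau^2|A_0|$ links of level $j$. It also opens at most
$\tau^2n/r_j$ of them. To see this, take a maximal set of agents that are
pairwise more than $2r_j$ apart. Their balls of radius $r_j<n$ are disjoint and
contain at least $r_j$ agents each, so the set has at most $n/r_j$ members.
Their balls of radius $4r_j$ contain all $j$-links, and each contains at most
$\tau^2$. Rule 4 keeps a link open for at most $\min\{t,2r_j\}$ of the first $t$
frames. Its cost is thus $\gamma^{O(1)}\min\{n,t|A_0|\}$. Finally, at most
$\gamma^{O(1)}|A_0|$ agents start active in $\Pi'$, which bounds the start-up
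term of $W'$. This proves (ii).

\smallskip\noindent\emph{Memory.}
A request is described by its origin, its target and its position on the route,
which takes $O(\log n)$ bits. The routes themselves are part of the transition
functions. By Lemma~\ref{lem:routes}(iii), an agent holds $O(\Delta K^3)$
requests of each level. Reports for the same $j$ and the same stage at one agent
have the same destination, so one flag represents them all. An agent also stores
$O(J)$ flags per incident edge, the clock, its $\Pi$-state and its held
messages. This proves (iii).
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
(i) Put $K=\gamma^2\lceil n^{1/(3k)}\rceil$ and start with $X=E\setminus T$, so
that $|X|<n^2$. By Lemma~\ref{lem:detour}, each application of
Lemma~\ref{lem:reduce} divides the number of gates by at least $n^{1/(3k)}$. The
tree and its clusters stay the same throughout. After $6k$ applications no gate
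is left, and the protocol is $T$-driven.

Its rounds and its work have been multiplied by
$\gamma^{O(k)}=(\log n)^{O(k)}$. Here $Q=\Delta n^{1/k}(\log n)^{O(1)}$. The
messages have at most $b+6kQ$ bits and the states have $O(k\Delta(b+kQ))$ bits.
Now apply Lemma~\ref{lem:tree}, and designate as moves only those internal
actions that carry out a move of $\Pi$. The prefix required for $t$ rounds of
$\Pi$ is the one provided for $\gamma^{42k}t$ rounds of the $T$-driven protocol.

(ii) Applying the doubling property to a ball of radius $1$ shows that
$\Delta<c$. A ball of radius $r_{j+3}$ is covered by $\gamma^{O(\log c)}$ balls
of radius $r_j$. Each of these contains the bases of at most $\tau^2$ $j$-links
if $j\ge1$, and of at most $c^2$ if $j=0$. So every link is light for some
$K=\polylog n$, and then $X'=\emptyset$. One application of
Lemma~\ref{lem:reduce}, followed by Lemma~\ref{lem:tree}, gives the result.
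\qed
\end{proof}

\section{Lower bounds}
\label{sec:lower}

Neither overhead can be made constant in general, however large the local state
spaces are. The first bound is elementary. The second shows that a spanning tree
is hidden in every simulation of a random walk.

\begin{theorem}
\label{thm:lower}
For simulations in the sense of Definition~\ref{def:sim}:
\begin{enumerate}[(i)]
\item on the star with $\Delta$ leaves, some protocol requires step overhead at
least $\Delta/2$;
\item for infinitely many $n$, some protocol on a $6$-regular graph with $n$
agents requires event overhead $\Omega(\log n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) In round $0$, each leaf tosses a coin to decide whether to send a message to
the centre, and then becomes inactive. The centre is active in rounds $0$ and
$1$, and its state in round $1$ records the set of senders.

In a simulating DMC, the second move of the centre must have the move of every
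leaf in its causal past. Otherwise we could extend this past to a run in which
the missing coin contradicts the state of the centre. So the centre has
synchronized with all $\Delta$ leaves before this move, and $x_2$ has height at
least $\Delta$. This holds even in the run where no leaf sends a message.

(ii) There are infinitely many connected $6$-regular graphs with girth
$g=\Omega(\log n)$ and diameter $O(\log n)$~\cite{lps}. On such a graph, let an
agent $v_0$ hold a token. Each agent has a single active state, in which it
holds the token. The holder randomly either stops or passes the token to one of
its neighbours. Thus $W(t)\le3t$.

Let $\cD$ simulate this protocol. Execute $\cD$ fairly while withholding all
moves, and let $y$ be the resulting trace. For any finite walk from $v_0$, the
trace $y$ extends to a run in which the token follows that walk and then stops.
To obtain it, continue fairly, and prescribe the outcomes of the successive
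moves of each agent according to the walk. In particular, every agent makes a
move in some run extending $y$. So $y$ is finite and leaves no agent halted.

After $y$, no agent $v\ne v_0$ waits for a move. By (D1) it would make that move
even in the run where $v_0$ stops at once. Since only moves can be enabled after
$y$, the agent $v$ waits for an action shared with a neighbour $\varphi(v)$. The
map $\varphi$ has no cycle, since the agents on a cycle would be blocked
forever. So it defines a spanning tree rooted at $v_0$. The first event of $v$
after $y$ is also an event of $\varphi(v)$. Consequently, in a run extending
$y$, a prefix that contains a move of $v$ contains an event on every edge of the
tree path from $v$ to $v_0$.

There are $2n+1$ edges outside this tree, so they contain a cycle. Let
$h=\lfloor g/4\rfloor$, and take $h$ consecutive agents on that cycle. From each
of them, follow the tree for $h$ edges or until $v_0$ is reached. These paths
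are vertex-disjoint, since otherwise there would be a cycle of length less than
$3h$. At most one of them reaches $v_0$, so together they have at least $h(h-1)$
edges. The token can visit all $h$ agents within $t=O(\log n)$ rounds. The event
overhead is therefore at least $h(h-1)/(3t)=\Omega(\log n)$.
\qed
\end{proof}

\section{Systems with conflicts}
\label{sec:conflicts}

We return to probabilistic asynchronous systems, in which enabled actions may
share participants. Such a system becomes a Markov chain once its conflicts are
resolved. One simple rule is the following. In each step, every agent that takes
part in an enabled action picks one such action uniformly at random. The actions
picked by all their participants are fired. We call the result the \emph{step
chain}. For a DMC it is exactly the global Markov chain of~\cite{dmc}.

\begin{corollary}
\label{cor:pas}
Fix $c$ and $\varepsilon>0$. Consider a probabilistic asynchronous system on
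$G$, where $\Delta\le c$, in which each agent has $b$-bit states and takes part
in at most $c$ actions. Let $a$ be the number of initially enabled actions, and
let $L(t)$ be the expected number of events in the first $t$ steps of its step
chain. Some DMC on $G$, with local states of $(b+n^{\varepsilon})\polylog n$
bits, generates the step chain with its exact law. The first $t$ steps are
generated by a prefix of height $t\polylog n$ and of expected size at most
\[
\bigl(L(t)+\min\{n,ta\}\bigr)\polylog n.
\]
If $G$ is $c$-doubling, the term $n^{\varepsilon}$ can be omitted.
\end{corollary}

\begin{proof}
We express the step chain as a protocol in which each agent keeps copies of the
states of its neighbours. A step takes three rounds, during which the agents
with an enabled action are active. In the first round, they pick actions and
inform the partners concerned. In the second, one fixed participant of each
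agreed action draws the outcome and informs the other. In the third, the
participants send their new states to all their neighbours. Every agent for
which enabledness may have changed can now decide whether to be active in the
next step.

The work of a step is $O(1)$ per enabled action. Each enabled action fires with
probability at least $c^{-2}$. So the expected work of $3t$ rounds is
$O(L(t)+\min\{n,ta\})$. Apply Theorem~\ref{thm:main}, with
$k=\min\{\lceil1/\varepsilon\rceil,\lfloor\log n\rfloor\}$ in part (i).
\qed
\end{proof}

For example, the dining philosophers can be modelled on a ring with each fork as
an agent that either neighbour may call. The corollary turns this model into a
DMC with polylogarithmically many bits per agent. Apart from start-up, its
expected number of events is within a polylogarithmic factor of that of the
model, however few philosophers are able to move.

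\section{Conclusion}

We have shown that deterministic synchronization can preserve both the
parallelism and the work of a synchronous event-driven protocol. On a known
network of bounded degree, both overheads are polylogarithmic if agents have
$n^{\varepsilon}$ extra bits of memory. A logarithmic overhead in events is
sometimes necessary.

A synchronization on an edge can be replaced by a write followed by a blocking
read at each endpoint. Theorem~\ref{thm:main} therefore also yields a Kahn
network with local coins and bounded buffers. In other words, it gives a
synchronizer for known networks in which no agent ever has to decide which of two
messages arrived first.

Three questions remain. We do not know whether polylogarithmic memory suffices
for polylogarithmic overheads on all networks of bounded degree. Our reduction
loses a polylogarithmic factor each time it is applied, and this is the source
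of the trade-off in $k$. Next, the exponents in our upper bounds are large, so
the construction is not yet practical, and the gap to $\Omega(\log n)$ is wide.
Finally, the agents rely on routes computed from the whole network. It would be
interesting to know what determinacy costs when they are anonymous.

\end{document}
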